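\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Deg}{\mathrm{Deg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{fullagain}{Theorem~\ref*{thm:full}}
\newtheorem*{partialagain}{Theorem~\ref*{thm:partial}}
\newtheorem*{coragain}{Corollary~\ref*{cor:bound}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Direct Proof of the Complement Criterion\\ for Equivariant Symmetry Breaking Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivariant neural network can lower the symmetry of its input if it also receives an object drawn from a symmetry breaking set (SBS). Xie and Smidt proved that an ideal equivariant SBS, having one object per output, exists exactly when a certain normal subgroup has a complement. They first handle fully broken symmetry. For partially broken symmetry, they obtain one direction from an auxiliary SBS for a quotient group and the other by checking five cases. We prove the general theorem directly, for arbitrary groups, with no auxiliary set, no cases and no lemmas. The idea is that both sides of the theorem amount to the same two equations for the stabilizer of a single object. The degeneracy bounds for nonideal sets follow, and we correct a quantifier in their published statement.
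\end{abstract}

\section{Introduction}

Equivariant neural networks (ENNs) build the symmetries of a problem into the model, which suits data such as molecules and crystals. The price is that every symmetry of the input survives in the output \citep{smidt2021}. Physical systems often behave differently. A cubic crystal, for instance, may distort along any one of several equivalent axes as it cools.

One family of remedies lowers the symmetry of the model through an extra input, which can be learned \citep{smidt2021} or designed to have a prescribed stabilizer \citep{goel2026}. Another changes what equivariance is asked of. For example, \citet{kaba2023} relax it at symmetric inputs, while \citet{lawrence2025} impose it on output distributions and sample using a randomized canonicalization of the input.

We are concerned with the framework of \citet{xie2024}, where the extra input comes from a symmetry breaking set (SBS) depending only on the symmetries of the input and output. Their main theorem says when this set can be ideal, meaning that it has one object for each output. It appears as their Theorem~3.3 for full symmetry breaking and in general as their Theorem~4.5. However, their proof of the general form is indirect and needs casework on cosets.

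In this paper, we give a shorter proof with three properties.
\begin{enumerate}
    \item \textbf{Direct:} It is a cycle of three implications about one stabilizer, each a line or two long. Full symmetry breaking is a special case and is not needed first.
    \item \textbf{Self-contained:} It uses only the definitions of orbits, stabilizers, normalizers and quotient groups.
    \item \textbf{Full strength:} It covers all groups, finite or infinite. It gives both the existence criterion and the condition for an object to generate an ideal set.
\end{enumerate}
The individual steps are classical group theory, and our contribution is only the simpler route. Appendix~\ref{app:limitations} describes the scope of this claim.

Section~\ref{sec:problem} recalls the setting. Sections~\ref{sec:full} and~\ref{sec:partial} state the results for full and partial symmetry breaking and explain why they hold. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:example} applies it to an example.

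\textbf{Notation and background:} Our conventions are collected in Appendix~\ref{app:notation}. The entire proof of the main theorem is in Appendix~\ref{app:partial}.

\section{Symmetry breaking problem}
\label{sec:problem}

Suppose a group $G$ acts on inputs and outputs. Let $x$ be an input with symmetry $S=\Stab_G(x)$, and let $y$ be a valid output which retains the part $K=\Stab_S(y)$ of it. If $f$ is equivariant, then $sf(x)=f(sx)=f(x)$ for all $s\in S$. Hence $f(x)=y$ is impossible unless $K=S$.

To get around this, \citet{xie2024} evaluate $f(x,p)$, where $p$ ranges over a set of symmetry breaking objects. Throughout, an \emph{object} is an element of some set on which $G$ acts, and a \emph{set of objects} is a nonempty subset of such a set. The set of objects is assigned equivariantly from the symmetries alone, so any element of $G$ preserving those symmetries has to preserve the set. This constraint can force it to be large.

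\textbf{Problem:} For which $K\leq S\leq G$ can such a set be a copy of the orbit $Sy$ of valid outputs?

\section{Fully broken symmetry}
\label{sec:full}

We start with $K=\mathbf{1}$, where the idea is easiest to see. The definitions in this section and the next are those of \citet{xie2024}.

\subsection{Equivariant SBS}

\begin{definition}[Equivariant SBS]
A set of objects $B$ is an \emph{SBS} for $S$ if $S$ preserves $B$ and acts freely on it. It is \emph{$G$-equivariant} if $N_G(S)$ preserves it, and \emph{ideal} if it is a single $S$-orbit.
\end{definition}

\subsection{Ideal case and complements}

Let $H$ be the stabilizer of an object $b$ in $N_G(S)$. For the action on $Sb$ to be free, $H$ must meet $S$ trivially. For $Sb$ to be equivariant, $H$ must make up whatever part of the normalizer $S$ is missing. These are the two halves of the definition of a complement.

\begin{theorem}[{\citealp[Theorem~3.3]{xie2024}}]
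\label{thm:full}
Let $S\leq G$. The orbit $Sb$ of an object $b$ is an ideal $G$-equivariant SBS if and only if $\Stab_{N_G(S)}(b)$ is a complement of $S$ in $N_G(S)$. Such an SBS exists if and only if such a complement exists.
\end{theorem}

Appendix~\ref{app:full} gives the proof.

\section{Partially broken symmetry}
\label{sec:partial}

Now let $K$ be any subgroup of $S$. The outputs in $Sy$ have as stabilizers the conjugates of $K$ under $S$, which form the set $\Cl_S(K)$.

\subsection{Equivariant partial SBS}

\begin{definition}[Generalized normalizer]
The group $N_G(S,K)$ is the stabilizer of the pair $(S,\Cl_S(K))$ under conjugation. Explicitly,
\[N_G(S,K)=\{n\in N_G(S): nKn^{-1}=sKs^{-1}\text{ for some }s\in S\}.\]
\end{definition}

\begin{definition}[Equivariant partial SBS]
A set of objects $P$ preserved by $S$ is a \emph{$K$-partial SBS} if each $\Stab_S(p)$ with $p\in P$ is contained in a member of $\Cl_S(K)$. It is \emph{exact} if each $\Stab_S(p)$ is itself a member of $\Cl_S(K)$, and \emph{ideal} if it is exact and a single $S$-orbit. It is \emph{$G$-equivariant} if $N_G(S,K)$ preserves it.
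\end{definition}

We abbreviate
\[N=N_G(S,K),\qquad L=N_N(K).\]
By these definitions, $S$ is normal in $N$, $K$ is normal in $L$, and $N_S(K)=S\cap L$.

\subsection{Ideal equivariant partial SBS}

The criterion of Xie and Smidt is phrased with quotient groups, which suggests working in a quotient. It is easier to stay inside $N$ and insert condition (b) below between the two sides of their theorem.

\begin{theorem}[{cf.\ \citealp[Theorem~4.5]{xie2024}}]
\label{thm:partial}
Let $K\leq S\leq G$. An ideal $G$-equivariant $K$-partial SBS exists if and only if $N_S(K)/K$ has a complement in $L/K$.

More precisely, for an object $p$ with $H=\Stab_N(p)$ the following are equivalent:
\begin{enumerate}
    \item[(a)] $\Stab_S(p)=K$ and $Sp=Np$;
    \item[(b)] $S\cap H=K$ and $SH=N$;
    \item[(c)] $K\leq H\leq L$ and $H/K$ is a complement of $N_S(K)/K$ in $L/K$.
\end{enumerate}
The ideal $G$-equivariant $K$-partial SBSs are the orbits $Sp$ of these objects.
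\end{theorem}

We prove this in Appendix~\ref{app:partial}. Intuitively, (b) is just (a) written in terms of $H$. Since $S$ is normal in $N$, the first equation of (b) forces $H$ to normalize $K$. Thus $H$ already lies in $L$, and (c) is what (b) looks like from inside $L$. Nothing is lost by looking only there, because $N$ is defined so that each of its elements lies in $L$ up to a factor from $S$.

\subsection{Nonideal equivariant partial SBS}

When no ideal set exists, several objects have to share an output. The degeneracy counts them.

\begin{definition}[Degeneracy]
Fix a transversal $T$ of $S/K$. The \emph{degeneracy} $\Deg_{S,K}(P)$ of a $K$-partial SBS $P$ is the size of a subset $P_t\subseteq P$ for which $(t,q)\mapsto tq$ is a bijection $T\times P_t\to P$. If several sizes occur, which requires $T$ to be infinite, we take the least.
\end{definition}

Using Theorem~\ref{thm:partial} inside a smaller group $M$ gives a bound.

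\begin{corollary}
\label{cor:bound}
Let $K'\leq K\leq S\leq M\leq N\cap N_G(S,K')$. There is an object $p$ with $\Stab_S(p)=K'$ and $Sp=Mp$ if and only if $N_S(K')/K'$ has a complement in $N_M(K')/K'$. For any such $p$, the orbit $Np$ is a $G$-equivariant $K$-partial SBS with
\[\Deg_{S,K}(Np)\leq|K/K'|\cdot|N/M|.\]
\end{corollary}

The proof is deferred to Appendix~\ref{app:bound}. Taking $K=\mathbf{1}$ covers full symmetry breaking.

\begin{remark}
These are the bounds in Corollaries~3.6 and~4.7 of \citet{xie2024}. Those statements also assert that, given a complement, \emph{every} $S$-orbit in the set can be made an $M$-orbit. This is true when $M$ is normal in $N$, since then $Mnp=nMp=nSp=Snp$ for all $n\in N$. Appendix~\ref{app:counter} shows that it can fail otherwise. Their main theorem and their bounds are unaffected.
\end{remark}

\section{Relation to other works}
\label{sec:related}

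\subsection{The original proof}

The closest work is \citet[Appendices~E.3 and~E.6]{xie2024}, which is the only earlier proof of the theorem on SBSs that we know of. We keep two of its ideas. One is to use cosets as objects. The other is the factorization $N=SL$, which is their Lemma~5.1 and also occurs in the last case of their proof. The inclusion we need takes one sentence, and we prove it where it is used.

Table~\ref{tab:compare} lists what changes. The auxiliary SBS is unnecessary once we notice that $H\leq L$. The cases arise from tracking how group elements move a union of cosets of $K$, according to whether they normalize $K$. They disappear when we use nothing about an object except its stabilizer. For the same reason, our proof applies at once to any object with a suitable stabilizer, whereas theirs is written for one constructed object.

\begin{table}[h]
\centering
\caption{The steps in the two proofs of Theorem~\ref{thm:partial}.}
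\label{tab:compare}
\vskip 0.1in
\begin{tabular}{|l|p{0.41\textwidth}|p{0.26\textwidth}|}
\hline
Step & Xie and Smidt & Appendix~\ref{app:partial}\\\hline
Preparation & Prove the theorem for $K=\mathbf{1}$ & None\\
Necessity & Define an action of $L/K$, build an SBS for $N_S(K)/K$, check that it is free and equivariant, apply the case $K=\mathbf{1}$ & $H\leq L$, so $l=sh\in L$ forces $s\in N_S(K)$\\
Exactness & Three cases: $s\in K$, $s\in N_S(K)\setminus K$, $s\notin N_S(K)$ & $S\cap H=N_S(K)\cap H$\\
Equivariance & Two cases: $n\in L$, $n\notin L$ & $N\subseteq SL\subseteq SH$\\\hline
\end{tabular}
\end{table}

\subsection{Classical splitting arguments}

The passage from (a) to (b) is the Frattini argument \citep[3.1.4]{kurzweil2004}, which Xie and Smidt cite as a weaker form of Theorem~\ref{thm:full}. The passage from (b) to (c) contains an instance of Dedekind's modular law. We write both out rather than quote them.

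The same kind of criterion is known in the theory of algebraic covers, where one asks whether a cover is defined over its field of moduli \citep{debes1997}. For example, \citet[Proposition~2.3.9]{herradon2014} expresses this for dessins d'enfants as the splitting of a sequence built from a normalizer quotient, and \citet[Proposition~5]{molyakov2022} gives a splitting criterion for covers. In that setting $K$ plays the role of a cover and $H$ that of a model over a smaller field. These results are stated for Galois groups and we do not use them. They do show that the underlying group theory predates its use in machine learning.

\section{Example: octagon to rectangle}
\label{sec:example}

In the octagon task of \citet[Appendix~H.2]{xie2024}, we have $G=O(3)$, $S=D_8$, $K=D_2$ and $N=D_{8h}=S\times\{\pm I\}$. They find the symmetry of a generating object by presenting a quotient group, finding a complement there and lifting it. With condition (b), the answer can be read off. The group $H=K\times\{\pm I\}=D_{2h}$ satisfies $S\cap H=K$ and $SH=N$, so any object with this stabilizer in $N$ generates an ideal set.

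\section{Conclusion}

An ideal equivariant SBS is the orbit of an object whose stabilizer $H$ satisfies $S\cap H=K$ and $SH=N$. Reading these equations inside the normalizer of $K$ gives the complement criterion, for full and partial symmetry breaking together. Since the equations involve no quotients, they may also be a convenient starting point for tabulating ideal partial SBSs of point groups and space groups.

\begin{thebibliography}{9}

\bibitem[D\`ebes and Douai(1997)]{debes1997}
Pierre D\`ebes and Jean-Claude Douai.
Algebraic covers: field of moduli versus field of definition.
\emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 30:303--338, 1997.

\bibitem[Goel et~al.(2026)]{goel2026}
Abhinav Goel, Derek Lim, Hannah Lawrence, Stefanie Jegelka, and Ningyuan Huang.
Any-subgroup equivariant networks via symmetry breaking.
In \emph{ICLR}, 2026. arXiv:2603.19486.

\bibitem[Herrad\'on Cueto(2014)]{herradon2014}
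Mois\'es Herrad\'on Cueto.
The field of moduli and fields of definition of dessins d'enfants.
arXiv:1409.7736, 2014.

\bibitem[Kaba and Ravanbakhsh(2023)]{kaba2023}
S\'ekou-Oumar Kaba and Siamak Ravanbakhsh.
Symmetry breaking and equivariant neural networks.
arXiv:2312.09016, 2023.

\bibitem[Kurzweil and Stellmacher(2004)]{kurzweil2004}
Hans Kurzweil and Bernd Stellmacher.
\emph{The Theory of Finite Groups: An Introduction}.
Springer, 2004.

\bibitem[Lawrence et~al.(2025)]{lawrence2025}
Hannah Lawrence, Vasco Portilheiro, Yan Zhang, and S\'ekou-Oumar Kaba.
Improving equivariant networks with probabilistic symmetry breaking.
In \emph{ICLR}, 2025. arXiv:2503.21985.

\bibitem[Molyakov(2022)]{molyakov2022}
Alexander Molyakov.
On the fields of definition of genus-one covers of $\mathbb{P}^1$.
arXiv:2204.12594, 2022.

\bibitem[Smidt et~al.(2021)]{smidt2021}
Tess Smidt, Mario Geiger, and Benjamin Kurt Miller.
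Finding symmetry breaking order parameters with Euclidean neural networks.
\emph{Physical Review Research}, 3:L012002, 2021.

\bibitem[Xie and Smidt(2024)]{xie2024}
YuQing Xie and Tess Smidt.
Equivariant symmetry breaking sets.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2402.02681.

\end{thebibliography}

\appendix

\section{Notation and group theory}
\label{app:notation}

Here $A$ and $C$ are subgroups of $G$, and $p$ is an object.

\begin{center}
\begin{tabular}{rp{0.72\textwidth}}
$\mathbf{1}$ & The trivial group\\
$Ap$ & The orbit $\{ap:a\in A\}$\\
$\Stab_A(p)$ & The stabilizer $\{a\in A:ap=p\}$\\
$AC$ & The product set $\{ac:a\in A,\ c\in C\}$\\
$N_A(C)$ & The normalizer $\{a\in A:aCa^{-1}=C\}$\\
$\Cl_A(C)$ & The set of conjugates $\{aCa^{-1}:a\in A\}$\\
$A/C$ & The left cosets of $C\leq A$, on which $A$ acts by left multiplication. This is a group when $C$ is normal in $A$
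\end{tabular}
\end{center}

A \emph{complement} of $C$ in $A$ is a subgroup $H\leq A$ with $C\cap H=\mathbf{1}$ and $CH=A$. A \emph{transversal} of $A/C$ consists of one element from each coset.

\section{Limitations}
\label{app:limitations}

For $K=\mathbf{1}$, the original proof is already close to the textbook argument, and Appendix~\ref{app:full} only merges its two directions. The real saving is in the general theorem.

As in the original proof, existence means existence in some set on which $G$ acts. A feature space fixed in advance need not contain an object with the required stabilizer. By Theorem~\ref{thm:partial}, it contains an ideal set exactly when one of its elements satisfies (b).

\section{Proofs}

\subsection{Proof of Theorem~\ref*{thm:full}}
\label{app:full}

This theorem is the case $K=\mathbf{1}$ of Theorem~\ref{thm:partial} and is not used later. We include the argument for readers who need only this case.

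\begin{fullagain}
Let $S\leq G$. The orbit $Sb$ of an object $b$ is an ideal $G$-equivariant SBS if and only if $\Stab_{N_G(S)}(b)$ is a complement of $S$ in $N_G(S)$. Such an SBS exists if and only if such a complement exists.
\end{fullagain}

\begin{proof}
Put $N=N_G(S)$ and $H=\Stab_N(b)$. The action of $S$ on $Sb$ is free exactly when $S\cap H=\mathbf{1}$. Since $nb=sb$ means $n\in sH$, equivariance $Nb=Sb$ holds exactly when $N=SH$. Finally, every ideal SBS is some $Sb$, and every $H\leq N$ is the stabilizer of the object $H\in G/H$.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:partial}}
\label{app:partial}

Recall that $N=N_G(S,K)$, $L=N_N(K)$ and $N_S(K)=S\cap L$.

\begin{partialagain}
Let $K\leq S\leq G$. An ideal $G$-equivariant $K$-partial SBS exists if and only if $N_S(K)/K$ has a complement in $L/K$.

More precisely, for an object $p$ with $H=\Stab_N(p)$ the following are equivalent:
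\begin{enumerate}
    \item[(a)] $\Stab_S(p)=K$ and $Sp=Np$;
    \item[(b)] $S\cap H=K$ and $SH=N$;
    \item[(c)] $K\leq H\leq L$ and $H/K$ is a complement of $N_S(K)/K$ in $L/K$.
\end{enumerate}
The ideal $G$-equivariant $K$-partial SBSs are the orbits $Sp$ of these objects.
\end{partialagain}

\begin{proof}
Note that $\Stab_S(p)=S\cap H$. If $H\leq L$, this also equals $N_S(K)\cap H$. So, written without quotients, (c) says
\[H\leq L,\qquad S\cap H=K,\qquad (S\cap L)H=L.\]
In particular, all three conditions include $S\cap H=K$.

(a)$\Rightarrow$(b). Each $n\in N$ has $np=sp$ for some $s\in S$, so $n\in sH$.

(b)$\Rightarrow$(c). The group $H$ normalizes $S$ and itself, hence also $S\cap H=K$. So $H\leq L$. Writing any $l\in L$ as $l=sh$ with $s\in S$ and $h\in H$, we get $s=lh^{-1}\in S\cap L$.

(c)$\Rightarrow$(a). Each $n\in N$ has $nKn^{-1}=sKs^{-1}$ for some $s\in S$. Then $s^{-1}n\in L\subseteq SH$, so $np\in SHp=Sp$.

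Since $\Stab_S(sp)=s\,\Stab_S(p)\,s^{-1}$, an $S$-orbit is exact precisely when it contains some $p$ with $\Stab_S(p)=K$. It is preserved by $N$ precisely when $Sp=Np$. Hence the ideal equivariant sets are the orbits in (a), and each one yields a complement by (c). Conversely, any complement has the form $H/K$ with $K\leq H\leq L$, and the object $p=H\in G/H$ has stabilizer $H$, so it satisfies (c).
\end{proof}

\subsection{Proof of Corollary~\ref*{cor:bound}}
\label{app:bound}

\begin{coragain}
Let $K'\leq K\leq S\leq M\leq N\cap N_G(S,K')$. There is an object $p$ with $\Stab_S(p)=K'$ and $Sp=Mp$ if and only if $N_S(K')/K'$ has a complement in $N_M(K')/K'$. For any such $p$, the orbit $Np$ is a $G$-equivariant $K$-partial SBS with
\[\Deg_{S,K}(Np)\leq|K/K'|\cdot|N/M|.\]
\end{coragain}

\begin{proof}
We have $N_M(S,K')=M$. So the first claim is (a)$\Leftrightarrow$(c) for the groups $K'\leq S\leq M$, where a complement $H/K'$ is again realized by $p=H\in G/H$.

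For $n\in N$, the $S$-orbit $Snp=nSp=nMp$ depends only on $nM$. Hence $Np$ has at most $|N/M|$ orbits under $S$. As above, $s^{-1}n\in L$ for some $s\in S$, so in each orbit we can choose a point $q=lp$ with $l\in L$. Its stabilizer $\Stab_S(q)=lK'l^{-1}$ is a subgroup of index $|K/K'|$ in $lKl^{-1}=K$. Thus $Np$ is a $K$-partial SBS, it is preserved by $N$, and $|Kq|=|K/K'|$.

The map $T\times Kq\to Sq$ is onto because $S=TK$. It is injective because $tkq=t'k'q$ gives $(t'k')^{-1}tk\in\Stab_S(q)\leq K$, so $t=t'$ and then $kq=k'q$. The union of the sets $Kq$ therefore serves as $P_t$, and it has at most $|K/K'|\cdot|N/M|$ elements.
\end{proof}

\section{A complement need not make every \texorpdfstring{$S$}{S}-orbit an \texorpdfstring{$M$}{M}-orbit}
\label{app:counter}

Take $G=O(2)$, $S=\{\pm I\}$ and $K=\mathbf{1}$, so that $N=G$. Let $r$ be a reflection and $M=\{\pm I,\pm r\}$. Then $\{I,r\}$ is a complement of $S$ in $M$.

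Suppose $B$ is a $G$-equivariant SBS in which every $S$-orbit is an $M$-orbit. For $g\in G$ and $b\in B$ we have $r(g^{-1}b)\in Sg^{-1}b$, and so $grg^{-1}b\in Sb$. All reflections are conjugate in $O(2)$, so they all preserve every $S$-orbit. Hence so does the quarter turn $\rho$, which is a product of two reflections. Write $\rho b=sb$ with $s\in S$. Since $s$ is central, $(-I)b=\rho^2b=s^2b=b$. This contradicts the freeness of the action of $S$ on $B$.

\end{document}
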